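\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonconvex quasi-variational inequalities:\\ when is the value function penalty exact?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimization problems constrained by a quasi-variational inequality whose feasible set need not be convex. Optimality conditions and algorithms built on the value function reformulation rely on \emph{partial calmness}. We ask for which feasible sets this property holds for every smooth upper-level objective. For a fixed compact set given by $C^2$ constraints with independent active gradients, and under tilt perturbations of the operator, this happens if and only if every linear function has weak sharp minima on the set. Concave constraints always pass this test, while a convex set passes it only if it is a polytope. For moving sets, under tilts and shifts, the condition is necessary at every parameter and sufficient outside a nowhere dense set. The calmness condition normally used to obtain partial calmness fails somewhere in each of these models. We also show that polytopes are the only compact convex sets admitting a uniform penalty parameter. Finally, for constraints that are affine in the lower-level variable, almost every constant perturbation of smooth data gives partial calmness at all local minimizers of all $C^{1,1}$ objectives. This covers bilevel programs whose lower level is linear in the follower's variable.
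\end{abstract}

\section{Introduction}
Quasi-variational inequalities (QVIs) describe equilibria in which the feasible set depends on the solution, and they often appear as constraints of optimization problems. Dutta, Lafhim, Zemkoho and Zhou \cite{DLZZ} proposed to treat such problems through an optimal value function, which makes convexity of the feasible set unnecessary. Their optimality conditions and Newton method, as well as the trust-region method in \cite{DEKL}, move the value function constraint into the objective with a finite weight. The assumption that justifies this step is the partial calmness of Ye and Zhu \cite{YZ}.

In this paper, we ask \emph{which feasible sets make this assumption true for every smooth upper-level objective}. Our first goal is a geometric answer. We call a compact set \emph{sharp} if each linear function has weak sharp minima on it, with a constant that may depend on the function. Under canonical perturbations and the linear independence constraint qualification (LICQ), a fixed set has the required property exactly when it is sharp. Every such set defined by concave constraints is sharp, but a disc is not. So the penalty is exact on a large class of curved nonconvex sets, and on no curved convex set.

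Our second goal is a positive result for a given parametrization, with upper-level constraints allowed. When the constraints of the QVI are affine in the variable over which the inequality is tested, we prove that partial calmness is generic, simultaneously for all objectives with a Lipschitz gradient.

Earlier results on this penalty go through error bounds. Marcotte and Zhu \cite{MZ} obtained exactness for strongly monotone problems over polytopes under a form of strict complementarity, and Ye, Zhu and Zhu \cite{YZZ} worked with parametric error bounds. Kalmoun \cite{Kal} recently corrected the local statements of \cite{MZ}, and excluded infeasible local minimizers under an error bound or after taking a square root of the penalty. The sufficient conditions in \cite[Sections 4 and 5.1]{DLZZ} also imply an error bound. We will see that this bound fails at some feasible point of every smooth canonical model, so it cannot lead to our characterization. In bilevel optimization, partial calmness is known to be restrictive \cite{HS}, and it can fail even when the lower level is linear in the follower's variable \cite{MMZ}. Our generic result shows that the latter failures are exceptional. The genericity theorem of \cite{KYYZ} concerns a different reformulation, with one upper-level variable.

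The closest antecedents of our positive results come from complementarity constraints. Ralph and Wright \cite{RW} proved local exactness of the complementarity product under second order sufficient conditions. Anitescu, Tseng and Wright \cite{ATW} used second order necessary conditions and linear independence to obtain finite termination of a penalty method. Lemma \ref{lem:mono} below adapts the mechanism of the latter paper. We are not aware of an earlier characterization of the feasible sets for which the value function penalty is exact.

Section \ref{sec:prob} introduces the problems, and Section \ref{sec:tools} collects three lemmas. Section \ref{sec:suff} contains the sufficient condition and the generic result. The characterization is proved in Section \ref{sec:char}, first for smoothly described sets and then, in a uniform version, without any smoothness.

\section{The problems under study}\label{sec:prob}
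Write $z:=(x,y)\in\R^n\times\R^m$, and let $f_0$, $g_0$ and $G$ be vector-valued functions of class $C^2$. Given $x$, the QVI asks for $y\in K(z)$ such that
\begin{equation}\tag{QVI}\label{QVI}
\ip{f_0(z)}{\varsigma-y}\ge 0\quad\text{for all }\varsigma\in K(z):=\{\varsigma\in\R^m\mid g_0(z,\varsigma)\le 0\}.
\end{equation}
Following \cite{DLZZ}, set $g(z):=g_0(z,y)$ and
\[
\varphi(z):=\inf_{\varsigma\in K(z)}\ip{f_0(z)}{\varsigma},\qquad \gamma(z):=\ip{f_0(z)}{y}-\varphi(z).
\]
The \emph{gap} $\gamma$ takes values in $[0,\infty]$ on $\Omega:=\{z\mid G(z)\le0,\ g(z)\le0\}$, and it vanishes exactly where $y$ solves \eqref{QVI}. The optimization problem with a QVI constraint is therefore
\begin{equation}\tag{OPQVI}\label{OP}
\min F(z)\quad\text{s.t.}\quad z\in M:=\{z\in\Omega\mid\gamma(z)=0\}.
\end{equation}
It is \emph{partially calm} at a local minimizer $\bar z$ if, for some $\lambda>0$, the point $\bar z$ is a local minimizer of $F+\lambda\gamma$ on $\Omega$. For continuous $F$, this is equivalent to the original definition \cite[Proposition 3.3]{YZ}. The calmness condition of \cite{DLZZ} amounts to the error bound
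\begin{equation}\label{EB}
d(z,M)\le c\,\gamma(z)\quad\text{for all }z\in\Omega\text{ near }\bar z,
\end{equation}
which gives partial calmness for every locally Lipschitz $F$.

A degenerate dependence on $x$ can destroy partial calmness even when $K=[0,1]$; see \cite[Example 4.5]{MMZ}. To isolate the role of the feasible set, we use canonical perturbations. We drop $G$ and let the upper level also control a tilt $p$ and a shift $q$, so that the data become $f_0(x,y)-p$ and $K(x,y)+q$. The $C^2$ change of variables
\[
\theta:=(x,y),\qquad u:=y-q,\qquad v:=p-f_0(x,y)
\]
then removes $f_0$ and leaves the \emph{canonical model}
\begin{equation}\tag{C}\label{C}
z=(\theta,u,v),\qquad \Omega=\{z\mid \theta\in\Theta,\ u\in K(\theta)\},\qquad \gamma(z)=\max_{\varsigma\in K(\theta)}\ip{v}{\varsigma-u}.
\end{equation}
We allow $\Theta$ to be an open subset of any $\R^\ell$. The case $\ell=0$ is that of a \emph{fixed} set $K$, for which tilts alone suffice: take $u:=y$ and $v:=p-f_0(y)$. Model \eqref{C} is itself an instance of \eqref{OP}, with upper-level variable $(\theta,v)$, lower-level variable $u$ and operator $-v$.

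\section{Basic tools and preliminary results}\label{sec:tools}
All norms are Euclidean. For a nonempty compact set $K\subset\R^m$, we write $\sigma_K(v)$ for the maximum of $\ip{v}{\cdot}$ on $K$ and $E_K(v)$ for the set of maximizers. The notation $a\asymp b$ means that $cb\le a\le b/c$ for some constant $c>0$. For $J\subset I\subset\{1,\dots,N\}$ and $\delta>0$, let
\[
Q:=\{\xi\in(-\delta,\delta)^N\mid \xi_j\ge0\ (j\in I)\},\qquad Q_J:=\{\xi\in Q\mid\xi_j=0\ (j\in J)\},
\]
and let $Q_J^\circ$ be the part of $Q_J$ where $\xi_j>0$ for all $j\in I\setminus J$. Suppose that a system of $C^2$ equalities and inequalities satisfies the LICQ at a point. By the inverse function theorem, its solution set is then locally $C^2$-diffeomorphic to such a set $Q$, and the coordinates $\xi_j$, $j\in I$, are the slacks of the active inequalities. We call this a \emph{chart}.

\subsection{Weak sharp minima and sharp sets}
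Let $s$ be continuous and nonnegative on a set $D$, with zero set $Z\subset D$. It has a \emph{weak sharp minimum} at $\bar u\in Z$ if, for some $c>0$, we have $s\ge c\,d(\cdot,Z)$ on $D$ near $\bar u$; cf.\ \cite{BF}. This property is preserved by charts.

\begin{definition}
A nonempty compact set $K\subset\R^m$ is \emph{sharp} if for every $v\in\R^m$ there is $c(v)>0$ such that
\[
\sigma_K(v)-\ip{v}{u}\ge c(v)\,d(u,E_K(v))\quad\text{for all }u\in K.
\]
\end{definition}

By compactness, it suffices to check the inequality near each point of $E_K(v)$. Polytopes are sharp by Hoffman's bound \cite{Hof}. In contrast with the uniform weak sharp minimum condition in \cite{DLZZ}, no uniformity in $v$ is required.

\begin{lemma}\label{lem:ws}
Let $s$ be $C^1$ near $0$ and nonnegative on $Q$, with $s(0)=0$. Put $J:=\{j\mid\partial_js(0)\ne0\}$, a subset of $I$. The following are equivalent:
\begin{itemize}
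\item[(a)] $s$ has a weak sharp minimum on $Q$ at $0$;
\item[(b)] $s$ vanishes on $Q_J$ near $0$;
\item[(c)] $s(\xi)\asymp\sum_{j\in J}\xi_j$ on $Q$ near $0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\pi$ set the coordinates in $J$ to zero. As $\partial_js(0)>0$ for $j\in J$, the mean value theorem gives $s(\xi)-s(\pi\xi)\asymp\sum_{j\in J}\xi_j$ on $Q$ near $0$. Hence (b) implies (c), which implies (a). Moreover, all zeros of $s$ in $Q$ near $0$ lie in $Q_J$.

Assume (a) with constant $c$. Take $\xi\in Q_J$ near $0$ and a nearest zero $\xi'$, so that $\xi'\in Q_J$. The partial derivatives outside $J$ are small near $0$. Thus $c\|\xi-\xi'\|\le s(\xi)-s(\xi')\le\frac c2\|\xi-\xi'\|$, and $\xi=\xi'$.
\end{proof}

\subsection{Penalties that are exact for smooth objectives}
A function is $C^{1,1}$ if its gradient is locally Lipschitz. For such a function, put $|F|_z:=\|\nabla F(z)\|+\lip\nabla F(z)$, where $\lip$ denotes the Lipschitz modulus at the point.

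\begin{definition}
Let $D$ be locally closed, and let $\Gamma$ be continuous and nonnegative on $D$ near a zero $\bar z$. We call $\Gamma$ \emph{smoothly exact} at $\bar z$ if there are a neighborhood $U$ of $\bar z$ and $\kappa>0$ with the following property. Whenever $z\in D\cap U$ is a local minimizer of $F+\lambda\Gamma$ on $D$, where $F$ is $C^{1,1}$ near $z$ and $\lambda>\kappa|F|_z$, we have $\Gamma(z)=0$.
\end{definition}

This property is preserved by charts. It says that the penalty creates no infeasible local minimizers. It also implies that no local minimizer is lost.

\begin{lemma}\label{lem:cut}
Let $\Gamma$ be smoothly exact at $\bar z$, and let $\bar z$ locally minimize a $C^{1,1}$ function $F$ on $\{z\in D\mid\Gamma(z)=0\}$. Then $\bar z$ locally minimizes $F+\lambda\Gamma$ on $D$ for large $\lambda$.
\end{lemma}
\begin{proof}
Take a closed ball $B\subset U$ around $\bar z$ such that $D\cap B$ is compact, $\Gamma$ is continuous on it, and $F\ge F(\bar z)$ at its zeros there. Choose a smooth $\chi\ge0$ that vanishes near $\bar z$ and satisfies $F+\chi>F(\bar z)$ on $\partial B$. Let $\lambda>\kappa\sup_{z\in B}|F+\chi|_z$. The minimum of $F+\chi+\lambda\Gamma$ on $D\cap B$ is at most $F(\bar z)$. It is therefore attained in the interior of $B$, hence at a zero of $\Gamma$, and so it equals $F(\bar z)$. Since $\chi=0$ near $\bar z$, the claim follows.
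\end{proof}

For the complementarity product, the idea of the next lemma is that of \cite{ATW}.

\begin{lemma}\label{lem:mono}
Let $\Pi$ be a sum of monomials of the forms $\xi_j$ and $\xi_j\xi_l$, with $j,l\in I$ and $j\neq l$. If $\Gamma$ is $C^2$ near $0$ and $\Gamma\asymp\Pi$ on $Q$ near $0$, then $\Gamma$ is smoothly exact on $Q$ at $0$.
\end{lemma}
\begin{proof}
Suppose not. After dividing by the penalty parameters, we obtain local minimizers $\xi^k\to0$ of $F_k+\Gamma$ on $Q$ with $\Gamma(\xi^k)>0$ and $\varepsilon_k:=|F_k|_{\xi^k}\to0$. We may assume that $P:=\{j\in I\mid\xi^k_j>0\}$ does not depend on $k$. If $d$ is supported in $P$, then $\xi^k\pm td\in Q$ for small $t$. First differences and symmetric second differences give
\[
|\ip{\nabla\Gamma(\xi^k)}{d}|\le\varepsilon_k\|d\|,\qquad d^\top\nabla^2\Gamma(\xi^k)d\ge-\varepsilon_k\|d\|^2.
\]
So $\partial_j\Gamma(0)=0$ for $j\in P$, and the $P\times P$ block $H$ of $\nabla^2\Gamma(0)$ is positive semidefinite.

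The first fact shows that $\Pi$ contains no monomial $\xi_j$ with $j\in P$. As $\Pi$ contains no squares, $\Gamma$ vanishes near $0$ on the nonnegative $j$th axis for every $j\in P$. Thus $H$ has zero diagonal, and $H=0$. It follows that $\Gamma(\xi)=o(\|\xi\|^2)$ for $\xi$ supported in $P$, so $\Pi$ contains no monomial $\xi_j\xi_l$ with $j,l\in P$ either. Hence $\Pi(\xi^k)=0$, which contradicts $\Gamma(\xi^k)>0$.
\end{proof}

\section{Partial calmness without calmness}\label{sec:suff}
In this section, the parametrization of \eqref{OP} is arbitrary. We use three assumptions at a point $\bar z\in M$.
\begin{itemize}
\item[(H1)] There are $C^2$ functions $A$ and $b$ such that, for $z\in\Omega$ near $\bar z$, the closed convex hull of $K(z)$ is $\{\varsigma\mid A(z)\varsigma\le b(z)\}$.
\item[(H2)] Each component of $s(z):=b(z)-A(z)y$ that vanishes at $\bar z$ has a weak sharp minimum on $\Omega$ at $\bar z$.
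\item[(H3)] The following system in $(z,w_0,w)$ satisfies the LICQ at each of its solutions with $z=\bar z$ and $w^\top s(\bar z)=0$:
\end{itemize}
\begin{equation}\label{lift}
G(z)\le0,\quad g(z)\le0,\quad w_0f_0(z)+A(z)^\top w=0,\quad (w_0,w)\ge0,\quad w_0+\textstyle\sum_{i\ge1}w_i=1.
\end{equation}

\begin{theorem}\label{thm:suff}
Let \textup{(H1)--(H3)} hold at $\bar z\in M$.
\begin{itemize}
\item[(i)] If $F$ is $C^{1,1}$ and $\bar z$ is a local minimizer of \eqref{OP}, then the problem is partially calm at $\bar z$.
\item[(ii)] If $K(\bar z)$ is bounded and $A(\bar z)\varsigma^0<b(\bar z)$ for some $\varsigma^0$, then $\gamma$ is smoothly exact on $\Omega$ at $\bar z$.
\end{itemize}
\end{theorem}
\begin{proof}
We work with $z$ near $\bar z$. Let $\widehat\Omega$ be the solution set of \eqref{lift}, and call $(z,w_0,w)\in\widehat\Omega$ a \emph{lift} of $z$. Put $\Gamma:=w^\top s(z)$, which is nonnegative on $\widehat\Omega$. By (H1) and linear programming duality,
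\begin{equation}\label{dual}
\gamma(z)=\min\{\Gamma(z,w_0,w)/w_0\mid(z,w_0,w)\in\widehat\Omega,\ w_0>0\}\qquad(z\in\Omega),
\end{equation}
where the minimum is attained if it is finite. In particular, $\bar z$ has a lift with $\Gamma=0$. So (H3) implies that the constraints defining $\Omega$ satisfy the LICQ at $\bar z$. Let $\alpha_j(z)$ be the slacks of the active ones. By (H2) and Lemma \ref{lem:ws}, whenever $s_i(\bar z)=0$ there is an index set $J_i$ such that
\[
s_i\asymp\textstyle\sum_{j\in J_i}\alpha_j\quad\text{on $\Omega$ near $\bar z$.}
\]

Let $\bar\zeta=(\bar z,\bar w_0,\bar w)$ be a lift with $\Gamma(\bar\zeta)=0$. By (H3), $\widehat\Omega$ has a chart at $\bar\zeta$. Its sign-constrained coordinates are the $\alpha_j$ and those $w_i$, $i\ge0$, with $\bar w_i=0$. In each term $w_is_i$ of $\Gamma$, the factor $w_i$ is either positive at $\bar\zeta$ or a coordinate. The factor $s_i$ is either positive at $\bar\zeta$ or comparable to a sum of coordinates $\alpha_j$. The two factors are not both positive at $\bar\zeta$. Hence
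\begin{equation}\label{cmp}
\Gamma\asymp\Pi\quad\text{on $\widehat\Omega$ near $\bar\zeta$,}
\end{equation}
where $\Pi$ is as in Lemma \ref{lem:mono} and does not involve $w_0$.

(i) We claim that $\bar\zeta$ locally minimizes $F$ on the zero set of $\Gamma$. At a zero with $w_0>0$, we have $z\in M$ by \eqref{dual}. If a zero close to $\bar\zeta$ has $w_0=0$, then $w_0$ is a coordinate. Increasing it slightly preserves $\Gamma=0$ by \eqref{cmp}, so $z$ lies in the closure of $M$. In both cases $F(z)\ge F(\bar z)$, as claimed.

Lemmas \ref{lem:mono} and \ref{lem:cut} now give $\lambda>0$ such that $F+\lambda\Gamma\ge F(\bar z)$ on $\widehat\Omega$ near $\bar\zeta$. The same inequality holds by continuity near any lift of $\bar z$ with $\Gamma>0$. As the multipliers range over a compact simplex, a single $\lambda$ serves for all lifts of all $z$ near $\bar z$. If $\gamma(z)<\infty$, a minimizing lift in \eqref{dual} satisfies $\Gamma=w_0\gamma(z)\le\gamma(z)$. Therefore $F+\lambda\gamma\ge F(\bar z)$ on $\Omega$ near $\bar z$.

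(ii) Near $\bar z$, the polyhedra in (H1) are uniformly bounded and strictly feasible, so $\gamma$ is continuous on $\Omega$ there. If the assertion fails, there are local minimizers $z_k\to\bar z$ of $F_k+\gamma$ on $\Omega$ with $\gamma(z_k)>0$ and $|F_k|_{z_k}\to0$. By \eqref{dual}, minimizing lifts $\zeta_k$ of $z_k$ are local minimizers of $F_k+\Gamma/w_0$ on $\widehat\Omega$. Since $\Gamma(\zeta_k)\le\gamma(z_k)\to0$, a subsequence converges to a lift $\bar\zeta$ of $\bar z$ with $\Gamma(\bar\zeta)=0$. Here $\bar w_0>0$, for otherwise $A(\bar z)^\top\bar w=0$ and
\begin{equation}\label{w0}
0=\bar w^\top s(\bar z)=\bar w^\top\big(b(\bar z)-A(\bar z)\varsigma^0\big)>0.
\end{equation}
Thus $\Gamma/w_0$ is $C^2$ and comparable to $\Pi$ near $\bar\zeta$. Lemma \ref{lem:mono} gives $\gamma(z_k)=0$ for large $k$, a contradiction.
\end{proof}

The theorem requires neither monotonicity, nor strict complementarity, nor a second order sufficient condition. For affine constraints, (H3) is the usual MPEC-LICQ for the Fritz John system. Its genericity is known \cite{SS,AS}, and we include the short argument in the form needed here.

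\begin{corollary}\label{cor:gen}
Let $g_0(z,\varsigma)=A(z)\varsigma-b(z)$.
\begin{itemize}
\item[(i)] Condition \textup{(H3)} implies \textup{(H1)} and \textup{(H2)}.
\item[(ii)] Let $f_0,A,b,G$ be $C^\infty$. For almost all constants $(f',A',b',G')$, the problem with data $(f_0+f',A+A',b+b',G+G')$ is partially calm at every local minimizer of every $C^{1,1}$ objective.
\end{itemize}
\end{corollary}
\begin{proof}
Condition (H1) is trivial. Under (H3), each $s_i=-g_i$ that vanishes at $\bar z$ is a coordinate in a chart of $\Omega$, which gives (H2).

For (ii), fix the support of $(w_0,w)$ and the sets of active indices of $g$ and $G$. Consider the resulting equations in \eqref{lift} as functions of $z$, the multipliers in the support, and the perturbation. Their derivative is surjective at each solution. Indeed, the normalization can be varied through the multipliers. The stationarity equation can then be adjusted through $(f',A')$, since $(w_0,w)\ne0$. Finally, the active components of $g$ and $G$ can be adjusted through $b'$ and $G'$. No step affects the preceding equations. By the parametric transversality theorem \cite[Chapter 2, \S3]{GP}, for almost every fixed perturbation the derivative in the remaining variables is surjective at all solutions. There are finitely many index patterns, so (H3) then holds at every feasible point. Apply Theorem \ref{thm:suff}(i).
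\end{proof}

Consider a bilevel program with lower level $\min_y\{c(x)^\top y\mid A(x)y\le b(x)\}$. Here $\gamma=c(x)^\top y-\varphi(x)$ is the classical value function penalty. Corollary \ref{cor:gen} thus shows that the partial calmness statement refuted in \cite{MMZ} is true for generic smooth data and $C^{1,1}$ objectives. No boundedness or Slater condition is needed.

\section{Feasible sets with an exact penalty}\label{sec:char}
We now turn to the canonical model \eqref{C}.

\subsection{Smoothly described sets}
Throughout this subsection, we make the following assumption.
\begin{itemize}
\item[(A)] The mapping $K(\theta)=\{u\mid g_0(\theta,u)\le0\}$ is locally bounded and has nonempty values on $\Theta$. The LICQ with respect to $u$ holds at every point of every $K(\theta)$.
\end{itemize}
Near any $(\bar\theta,\bar u)$ with $\bar u\in K(\bar\theta)$, there is then a chart of the form $(\theta,\xi)\mapsto(\theta,u(\theta,\xi))$, with $u(\bar\theta,0)=\bar u$, in which every $K(\theta)$ corresponds to the same $Q\subset\R^m$. In particular, $K$ is continuous and its values have interior points. Hence $\gamma$ is continuous.

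We write $E(\theta,v):=E_{K(\theta)}(v)$, and $L(\theta,u)$ for the span of the active gradients $\nabla_ug_{0j}(\theta,u)$. A \emph{corner} of $K(\theta)$ is a point with $m$ active constraints. The corners form a compact discrete set, so there are finitely many.

\begin{proposition}\label{prop:sharp}
\textup{(i)} If $K(\theta)$ is sharp, then $\co K(\theta)$ is the convex hull of its corners. In particular, a convex $K(\theta)$ is sharp if and only if it is a polytope.

\textup{(ii)} If all the functions $g_{0j}(\theta,\cdot)$ are quasiconcave, then $K(\theta)$ is sharp.
\end{proposition}
\begin{proof}
Let $\bar u\in E(\theta,v)$. We apply Lemma \ref{lem:ws} to $\ip{v}{\bar u-\cdot}$ in a chart at $\bar u$. The set $J$ is the support of the Lagrange multiplier: $v=\sum_{j\in J}\mu_j\nabla_ug_{0j}(\theta,\bar u)$ with $\mu_j>0$.

If $K(\theta)$ is sharp, then $E(\theta,v)$ corresponds to $Q_J$ near $\bar u$. This is a single point only if $|J|=m$. So all exposed points of $\co K(\theta)$ are corners. A compact convex set is the closed convex hull of its exposed points \cite[Theorem 18.7]{Roc}, which proves (i).

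For (ii), let $u\in K(\theta)$ satisfy $g_{0j}(\theta,u)=0$ for $j\in J$. Quasiconcavity gives $\ip{\nabla_ug_{0j}(\theta,\bar u)}{u-\bar u}\ge0$ for these $j$. Hence $u\in E(\theta,v)$, and condition (b) of Lemma \ref{lem:ws} holds.
\end{proof}

That reverse convex constraints lead to a polyhedral convex hull is classical \cite{HJ}. Our main result is the following.

\begin{theorem}\label{thm:main}
Consider model \eqref{C} under assumption \textup{(A)}.
\begin{itemize}
\item[(i)] If the problem is partially calm at every local minimizer of every quadratic function $F$, then $K(\theta)$ is sharp for every $\theta\in\Theta$.
\item[(ii)] If $K(\theta)$ is sharp for every $\theta\in\Theta$, there is an open dense set $\Theta_0\subset\Theta$ such that $\gamma$ is smoothly exact at every $(\theta,u,v)\in M$ with $\theta\in\Theta_0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We proceed in three steps.

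\emph{Step 1: if $\tilde u$ is a nearest point of $E(\bar\theta,\bar v)$ to $u_0\in\R^m$, then $u_0-\tilde u\in L(\bar\theta,\tilde u)$.}
Replacing $u_0$ by $(u_0+\tilde u)/2$, we may assume that the nearest point is unique. Let $z_k=(\theta_k,u_k,v_k)$ minimize
\[
F_k(z):=\|u-u_0\|^2+k\|\theta-\bar\theta\|^2+k\|v-\bar v\|^2
\]
over the points of $M$ with $\theta$ in a fixed closed ball in $\Theta$ around $\bar\theta$. This set is closed and $F_k(z_k)\le\|\tilde u-u_0\|^2$, so $z_k\to(\bar\theta,\tilde u,\bar v)$. For large $k$, the point $z_k$ is thus a local minimizer on $M$.

Apply partial calmness and keep $(\theta_k,v_k)$ fixed. Then $u_k$ locally minimizes $\|u-u_0\|^2-\lambda_k\ip{v_k}{u}$ on $K(\theta_k)$ for some $\lambda_k$. It also maximizes $\ip{v_k}{\cdot}$ there. The two multiplier rules give $u_0-u_k\in L(\theta_k,u_k)$. For large $k$, the constraints active at $(\theta_k,u_k)$ are active at $(\bar\theta,\tilde u)$. Their gradients are independent there, so we can pass to the limit.

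\emph{Step 2: in any chart, if $E(\theta,v)$ meets $u(\theta,Q_J^\circ)$, then it contains $u(\theta,Q_J)$.}
We use Bony's invariance argument \cite{Bony}. Let $\chi$ be smooth with compact support in $(-\delta,\delta)^m$. Take one of the vector fields $\pm\chi\xi_j\partial_j$ with $j\in I$, or $\pm\chi\partial_j$ with $j\notin I$. Transport it by $u(\theta,\cdot)$ and extend it by zero. The resulting field $X$ is Lipschitz, and $X(u)\perp L(\theta,u)$ at every $u\in K(\theta)$.

Let $h(t)$ be the squared distance from an integral curve $u(t)$ of $X$ to $E(\theta,v)$, and let $\tilde u$ be a nearest point to $u(t)$. By Step 1, the upper right derivative of $h$ is at most
\[
2\ip{u(t)-\tilde u}{X(u(t))}=2\ip{u(t)-\tilde u}{X(u(t))-X(\tilde u)}\le \mathrm{const}\cdot h(t).
\]
By Gronwall's inequality, curves starting in $E(\theta,v)$ stay there. Any two points of $u(\theta,Q_J^\circ)$ are joined by finitely many pieces of such curves. Since $E(\theta,v)$ is closed, the claim follows.

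\emph{Step 3: sharpness.}
Let $\bar u\in E(\bar\theta,\bar v)$ and take a chart at $(\bar\theta,\bar u)$. Define $s(\xi):=\ip{\bar v}{\bar u-u(\bar\theta,\xi)}$ and let $J$ be as in Lemma \ref{lem:ws}. It suffices to show that $s=0$ on $Q_J$. If $J=I$, this follows from Step 2, because $0\in Q_I^\circ$.

Otherwise, let $\eta$ be the indicator vector of $I\setminus J$. For small $t\ge0$, put
\[
z(t):=(\bar\theta,u(\bar\theta,t\eta),t\bar v)\in\Omega,\qquad\bar z:=z(0)\in M,\qquad e:=z'(0)\ne0.
\]
Then $\gamma(z(t))=t\,s(t\eta)=o(t^2)$. Let $T$ be the contingent cone to $M$ at $\bar z$. For $j\in I\setminus J$, the coordinate $\xi_j$ is nonnegative on $M$, vanishes at $\bar z$, and has derivative $1$ along $e$. Hence $-e\notin T$. If also $e\notin T$, then for small $\varepsilon>0$ the quadratic function
\[
F(z):=\|e\|^2\|z-\bar z\|^2-(1+\varepsilon)\ip{e}{z-\bar z}^2
\]
is positive on $\bar z+(T\setminus\{0\})$. By homogeneity, $\bar z$ is a local minimizer of $F$ on $M$. But $F(z(t))+\lambda\gamma(z(t))=-\varepsilon\|e\|^4t^2+o(t^2)$ for every $\lambda$, contrary to partial calmness.

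Thus $e\in T$, and there are points $(\theta_k,u_k,v_k)=\bar z+t_ke+o(t_k)$ in $M$ with $t_k\downarrow0$. Their coordinates $\xi_j$, $j\in I\setminus J$, are eventually positive. So $u_k\in u(\theta_k,Q^\circ_{J_k})$ for some $J_k\subset J$. By Step 2, the function $\ip{v_k/t_k}{u(\theta_k,\cdot)}$ is constant on $Q_{J_k}\supset Q_J$. As $v_k/t_k\to\bar v$, we obtain $s=0$ on $Q_J$.

(ii) It suffices to find, inside any nonempty open subset of $\Theta$, an open ball $\Theta'$ over which the conclusion holds. By compactness and the implicit function theorem, we can choose $\Theta'$ with two properties. The corners of $K(\theta)$ are given by $C^2$ functions $u_1(\theta),\dots,u_N(\theta)$, and finitely many charts defined over $\Theta'$ cover all the sets $K(\theta)$, $\theta\in\Theta'$.

Given finitely many relatively closed subsets of $\Theta'$, we can pass to a smaller ball that is contained in, or disjoint from, each of them. We do this twice.

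First, let $\Delta(\varsigma_0,\dots,\varsigma_m)$ be the determinant with columns $(1,\varsigma_0),\dots,(1,\varsigma_m)$. Shrink $\Theta'$ so that every such determinant of corners has a constant sign in $\{-,0,+\}$. Among the functions $\pm\Delta(u,u_{l_1}(\theta),\dots,u_{l_m}(\theta))$, let $s_i(\theta,u)$ be those that are nonnegative at all corners and positive at some corner. This list does not depend on $\theta$. Each $s_i$ is affine in $u$, vanishes somewhere on $K(\theta)$, and is positive in the interior of $\co K(\theta)$ by Proposition \ref{prop:sharp}(i). Every facet of this polytope is defined by some $s_i$. Hence (H1) holds, and the system in (H1) is strictly feasible.

Second, for each of the charts, each $i$ and each $J$, consider the closed set of all $\theta$ such that $s_i(\theta,u(\theta,\cdot))$ vanishes on $Q_J$. Shrink $\Theta'$ so that each of these sets is empty or all of $\Theta'$.

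We now verify (H2). Let $\bar\theta\in\Theta'$, and let $\bar\xi$ be a zero of $\psi:=s_i(\bar\theta,u(\bar\theta,\cdot))$ in one of the charts. Let $J$ be the support of $\nabla\psi(\bar\xi)$. Since $K(\bar\theta)$ is sharp, $\psi$ has a weak sharp minimum at each of its zeros. Lemma \ref{lem:ws}, applied at $\bar\xi$, shows that $\psi$ has zeros in $Q_J^\circ$. Applied at any such zero, it shows that these zeros form an open subset of $Q_J^\circ$. This subset is also closed and $Q_J^\circ$ is connected, so $\psi=0$ on $Q_J$. By the second choice of $\Theta'$, the function $s_i(\theta,u(\theta,\cdot))$ vanishes on $Q_J$ for all $\theta\in\Theta'$. Lemma \ref{lem:ws} in the variables $(\theta,\xi,v)$ now gives (H2).

Finally, the multipliers in (H3) have $w_0>0$ by \eqref{w0}. The equation $-w_0v+A(\theta)^\top w=0$ therefore has an invertible derivative in $v$, and $v$ occurs in no other constraint. The remaining active gradients are independent, by (A) and because the multipliers range over a simplex. So (H3) holds, and Theorem \ref{thm:suff}(ii) applies.
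\end{proof}

For a fixed set there are no exceptional parameters. Together with Lemma \ref{lem:cut}, the theorem gives a complete answer in this case.

\begin{corollary}\label{cor:fixed}
For a fixed set $K$ satisfying \textup{(A)}, the following are equivalent:
\begin{itemize}
\item[(a)] $K$ is sharp;
\item[(b)] $\gamma$ is smoothly exact at every point of $M$;
\item[(c)] partial calmness holds at every local minimizer of every $C^{1,1}$ objective;
\item[(d)] partial calmness holds at every local minimizer of every quadratic objective.
\end{itemize}
\end{corollary}

For moving sets, the exceptional parameters cannot be avoided.

\begin{example}
For $|\theta|<1$, let $K(\theta):=\{u\in\R^2\mid-1\le u_1\le1,\ \theta^2(1-u_1^2)\le u_2\le2\}$. Assumption (A) holds and the constraint functions are concave in $u$. So every $K(\theta)$ is sharp, although it is curved and nonconvex for $\theta\ne0$. For such $\theta$, its points near the origin are interior to $\co K(\theta)=[-1,1]\times[0,2]$. Hence $\theta=0$ on $M$ near $\bar z:=(0,(0,0),(0,-1))$, and $\bar z$ locally minimizes $F:=\theta$. At $(\theta,(0,\theta^2),(0,-1))\in\Omega$, however, $F+\lambda\gamma=\theta+\lambda\theta^2$. Partial calmness therefore fails at $\bar z$.
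\end{example}

The next result shows that the Lipschitz continuity of $\nabla F$ cannot be weakened to H\"older continuity. It also shows that Corollary \ref{cor:fixed} is out of reach of the calmness approach.

\begin{proposition}\label{prop:holder}
For every $\bar\theta\in\Theta$, there is $\bar z=(\bar\theta,\bar u,0)\in M$ with the following property. For each $\alpha\in(0,1)$, the point $\bar z$ is a local minimizer of some $C^{1,\alpha}$ objective for which partial calmness fails. In particular, \eqref{EB} fails at $\bar z$.
\end{proposition}
\begin{proof}
Choose $\bar v\ne0$ and $\bar u\in E(\bar\theta,\bar v)$. Take $d$ with $\ip{\nabla_ug_{0j}(\bar\theta,\bar u)}{d}<0$ for all active $j$, and put $e:=(0,d,\bar v)$. If $z\neq\bar z$ is near $\bar z$ and $z-\bar z$ lies in a narrow cone around $e$, then $u$ is interior to $K(\theta)$ and $v\ne0$. So $z\in\Omega\setminus M$. Let $\chi\ge0$ be a smooth function on the unit sphere, supported in this cone and positive at $e/\|e\|$. Then
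\[
F(z):=-\|z-\bar z\|^{1+\alpha}\,\chi\big((z-\bar z)/\|z-\bar z\|\big),\qquad F(\bar z):=0,
\]
is $C^{1,\alpha}$ and vanishes on $M$ near $\bar z$. Since $\gamma(\bar z+te)=-t^2\ip{\bar v}{d}$, the function $F+\lambda\gamma$ is negative at $\bar z+te$ for small $t>0$.
\end{proof}

When the convex hull is not a polytope, the failure of partial calmness is not confined to exceptional objectives.

\begin{proposition}\label{prop:robust}
Let $K$ be fixed, and suppose that $\co K$ is not a polytope. For almost every $u_0\in\R^m$, there is a nonempty open set of vectors $v_0$ such that partial calmness fails at every global minimizer of $\|u-u_0\|^2+\|v-v_0\|^2$ on $M$.
\end{proposition}
\begin{proof}
For each index set $J$, let $\Sigma_J$ be the manifold where the $g_{0j}$, $j\in J$, vanish and have independent gradients. The map $(u,\mu)\mapsto u+\sum_{j\in J}\mu_j\nabla g_{0j}(u)$ is $C^1$ on the $m$-dimensional manifold $\Sigma_J\times\R^J$. By Sard's theorem, almost every $u_0$ is a regular value of all these maps. Its preimages with $u\in K$ form discrete sets, which are compact by the LICQ. So $Y:=\{u\in K\mid u_0-u\in L(u)\}$ is finite. As in Step 1 above, partial calmness at a minimizer $(u,v)$ forces $u\in Y$.

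Since $\co K\ne\co Y$, the open cone $W:=\{v\mid\sigma_K(v)>\sigma_Y(v)\}$ is nonempty. Every global minimizer satisfies $\|v-v_0\|\le R:=\max_{u'\in K}\|u'-u_0\|$. If $d(v_0,\R^m\setminus W)>R$, then $v\in W$ and hence $u\notin Y$.
\end{proof}

For a fixed set satisfying (A), the main relationships are displayed below. Here PACAL stands for partial calmness at all local minimizers of all $C^{1,1}$ objectives.
\[
\begin{array}{ccccc}
\text{quasiconcave constraints}&\xRightarrow{\ \text{Prop.~\ref{prop:sharp}}\ }&K\text{ sharp}&\xRightarrow{\ \text{Prop.~\ref{prop:sharp}}\ }&\co K\text{ a polytope}\\[1ex]
&&\Big\Updownarrow\rlap{\ \scriptsize Cor.~\ref{cor:fixed}}&&\\[1ex]
&&\text{PACAL}&\xLeftrightarrow{\ \text{Cor.~\ref{cor:fixed}}\ }&\gamma\text{ smoothly exact}
\end{array}
\]

\subsection{Arbitrary compact sets and the penalty parameter}
We now drop assumption (A). Let $K\subset\R^m$ be any nonempty compact set, so that $\Omega=K\times\R^m$ and $\gamma(u,v)=\sigma_K(v)-\ip{v}{u}$. We say that $K$ admits a \emph{uniform penalty parameter} if, for every bounded $Z\subset\R^{2m}$, there is $\lambda>0$ such that
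\begin{equation}\label{U}
\min_{z\in\Omega}\Big\{\tfrac12\|z-z_0\|^2+\lambda\gamma(z)\Big\}=\min_{z\in M}\tfrac12\|z-z_0\|^2\quad\text{for all }z_0\in Z.
\end{equation}
This holds if $\gamma$ is smoothly exact at every point of $M$. Indeed, the minimizers on the left are bounded uniformly in $\lambda$ and $z_0\in Z$, and their gaps are $O(1/\lambda)$. Infeasible ones would therefore accumulate at a point of $M$ as $\lambda\to\infty$.

\begin{theorem}\label{thm:compact}
If a compact set $K$ admits a uniform penalty parameter, then $\co K$ is a polytope and $K$ is sharp.
\end{theorem}
\begin{proof}
Put $C:=\co K$, and take $\lambda$ from \eqref{U} for $Z:=K\times\{v\mid\|v\|\le1\}$. Let $(u_0,v_0)\in M$ and $e\in\R^m$ satisfy $\|v_0\|,\|e\|\le\frac12$. We first show that the condition
\begin{equation}\label{test}
\ip{v-v_0}{e}\le\|u-u_0\|\,\|v-v_0\|\quad\text{for all $(u,v)\in M$ with }\|v-v_0\|<2\|e\|
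\end{equation}
implies
\begin{equation}\label{step}
u_0+e/\lambda\in C.
\end{equation}
Indeed, \eqref{test} gives $\|u-u_0\|^2+\|v-v_0\|^2-2\ip{v-v_0}{e}\ge0$ on all of $M$. So $(u_0,v_0)$ is a nearest point of $M$ to $(u_0,v_0+e)$. By \eqref{U}, $v_0$ minimizes the convex function $\frac12\|v-v_0-e\|^2+\lambda\gamma(u_0,v)$. Hence $u_0+e/\lambda\in\partial\sigma_K(v_0)\subset C$.

\emph{Step 1: $C$ is a polytope.} Fix $u_0\in K$. There is $r\in(0,\frac12]$ such that
\begin{equation}\label{semi}
2\lambda\ip{v}{u-u_0}\le\|v\|\,\|u-u_0\|\quad\text{for all $(u,v)\in M$ with }\|u-u_0\|\le r.
\end{equation}
Otherwise there would be violating pairs with $u_k\to u_0$ and unit vectors $v_k\to\bar v$. Then $u_0\in E_K(\bar v)$, so $\ip{v_k}{u_k-u_0}\le\ip{v_k-\bar v}{u_k-u_0}=o(\|u_k-u_0\|)$, which is a contradiction.

Let $\varsigma\in C$ be so close to $u_0$ that $e:=2\lambda(\varsigma-u_0)$ has norm at most $r$. Then \eqref{test} holds with $v_0=0$. For $\|u-u_0\|>r$ this is clear, and otherwise it follows from \eqref{semi} and $\ip{v}{\varsigma}\le\ip{v}{u}$. By \eqref{step}, $u_0+2(\varsigma-u_0)\in C$. So $\varsigma$ is not an extreme point of $C$ unless $\varsigma=u_0$. The extreme points of $C$ lie in the compact set $K$ and have no accumulation point there. Hence there are finitely many.

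\emph{Step 2: if $P$ is a facet of a face $P'$ of $C$, there is $\kappa>0$ such that}
\begin{equation}\label{facet}
d(u_0,K\cap P)\le\kappa\,d(u_0,P)\quad\text{for all }u_0\in K\cap P'.
\end{equation}
Let $V$ be the linear space parallel to $P'$. Let $a\in V$ be the outer unit normal to $P$, and let $p$ lie in the relative interior of $P$. Choose $v_0$ with $\|v_0\|\le\frac12$ and $E_C(v_0)=P'$. Then $v_0\perp V$, and there is $\rho\in(0,1)$ such that $E_C(v)\subset P'$ whenever $\|v-v_0\|<\rho$.

There is $c>0$ such that
\begin{equation}\label{away}
\nu\in V,\quad u\in E_{P'}(\nu)\setminus P\quad\Longrightarrow\quad\ip{\nu}{u-p}\ge c\|\nu\|.
\end{equation}
To see this, we may take $u$ to be a vertex. If $\ip{\nu}{u-p}=0$, then $\ip{\nu}{\cdot}$ is constant on $P\cup\{u\}$, so $\nu=0$. Thus \eqref{away} follows by compactness, as there are finitely many vertices.

Let $D:=\operatorname{diam}C$. Fix $\varepsilon>0$ with $\varepsilon(c+D)\le\rho/2$ and $\varepsilon(c/D+1)\le1$. For $u_0\in K\cap P'$, put
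\[
h:=d(u_0,K\cap P)\le D,\qquad e:=\varepsilon\big((ch/D)\,a+p-u_0\big)\in V,
\]
so that $\|e\|\le\rho/2$. Let $(u,v)\in M$ with $\|v-v_0\|<\rho$, and let $\nu$ be the projection of $v-v_0$ onto $V$. Then $u\in K\cap E_{P'}(\nu)$ and
\[
\ip{v-v_0}{e}\le\varepsilon\big((ch/D)\|\nu\|+\|\nu\|\,\|u-u_0\|-\ip{\nu}{u-p}\big).
\]
If $u\in P$, use $h\le\|u-u_0\|$ and $\ip{\nu}{u-p}\ge0$. If $u\notin P$, use \eqref{away}. In both cases we obtain \eqref{test}. By \eqref{step}, the point $u_0+e/\lambda$ lies in $C\cap\operatorname{aff}P'=P'$. Consequently,
\[
\varepsilon ch/D\le\ip{a}{e}\le\lambda\ip{a}{p-u_0}\le\lambda\,d(u_0,P),
\]
which proves \eqref{facet}.

\emph{Step 3: $K$ is sharp.} Given $v$, choose faces $C=P_0\supset\dots\supset P_N=E_C(v)$, each a facet of the preceding one, and a common $\kappa$ in \eqref{facet}. Starting from $u_0\in K$, let $u_{i+1}$ be a nearest point of $K\cap P_{i+1}$ to $u_i$. Then $\|u_{i+1}-u_i\|\le\kappa\,d(u_i,P_N)$, and so $d(u_{i+1},P_N)\le(1+\kappa)\,d(u_i,P_N)$. Summing the steps gives
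\[
d(u_0,E_K(v))\le(1+\kappa)^Nd(u_0,E_C(v)).
\]
Since the polytope $C$ is sharp, so is $K$.
\end{proof}

For polyhedral sets, the converse holds with explicit constants and without the LICQ. Let $K$ be a finite union of polytopes, called its pieces. Write $\co K=\{u\mid s_i(u)\ge0\text{ for all }i\}$ with finitely many functions $s_i(u)=b_i-\ip{a_i}{u}$, where $\|a_i\|=1$. Let $\beta$ be the least positive value of any $s_i$ at a vertex of a piece. Let $\omega$ be the least value of $|\ip{a_i}{d}|$, where $d$ is the unit direction of an edge of a piece and $s_i$ vanishes at exactly one endpoint of that edge. An empty minimum is $+\infty$.

\begin{theorem}\label{thm:poly}
Let $K$ be a finite union of polytopes and let $F$ be $C^{1,1}$. A local minimizer $z$ of $F+\lambda\gamma$ on $\Omega$ belongs to $M$ provided that
\[
\lambda>\max\{\|\nabla_vF(z)\|/\beta,\ \lip\nabla F(z)/\omega\}.
\]
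\end{theorem}
\begin{proof}
Let $z=(u,v)$. By duality, $v=\sum_lw_la_l$ and $\gamma(z)=\sum_lw_ls_l(u)$ for some $w\ge0$. Suppose that $w_is_i(u)>0$. For $u'\in K$ and $|t|\le w_i$, we have
\begin{equation}\label{major}
\gamma(u',v+ta_i)\le\textstyle\sum_lw_ls_l(u')+t\,s_i(u'),
\end{equation}
with equality at $(u',t)=(u,0)$. Varying $t$ alone gives $\lambda s_i(u)\le\|\nabla_vF(z)\|$, so $0<s_i(u)<\beta$.

Let $P$ be a face of a piece that contains $u$ in its relative interior. Then $s_i$ vanishes at some vertex of $P$ and is positive at another. The edge graph of $P$ is connected, so some edge of $P$ has a unit direction $d$ with $\ip{a_i}{d}\ge\omega$. The points $z\pm t(d,a_i)$ belong to $\Omega$ for small $t$. By \eqref{major}, the corresponding symmetric second difference of $F+\lambda\gamma$ is at most $2(\lip\nabla F(z)-\lambda\omega)t^2+o(t^2)$. This is negative, contrary to local minimality.
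\end{proof}

For the cube $[0,1]^m$ we have $\beta=\omega=1$ in every dimension. Combining the two theorems with the observation after \eqref{U} settles the convex case, with no assumption on the boundary.

\begin{corollary}\label{cor:convex}
A compact convex set admits a uniform penalty parameter if and only if it is a polytope. This is also equivalent to smooth exactness of $\gamma$ at every point of $M$.
\end{corollary}

For nonconvex sets, sharpness is not sufficient without some regularity.

\begin{example}
The set $K:=\{(t^{3/2},t)\mid0\le t\le1\}\cup\{(\pm5,0),(0,5)\}$ is sharp, because the curve meets the boundary of the triangle $\co K$ only at the origin, and does so transversally. For $0<\mu\le1$, let $v_0:=(0,-\mu^{3/2})$, $z_0:=((-1,\mu),v_0)$ and $F:=\frac12\|\cdot-z_0\|^2$. The point $\bar z:=(0,v_0)$ minimizes $F$ on $M$. Indeed, the three isolated points are too far away, and points of $M$ on the curve with $t>0$ have $v=0$ and
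\[
F-F(\bar z)\ge t^{3/2}-\mu t+\tfrac12\mu^3\ge\big(\tfrac12-\tfrac4{27}\big)\mu^3.
\]
Along the curve with $v=v_0$, we have $F+\lambda\gamma-F(\bar z)=(\lambda\mu^{3/2}-\mu)t+o(t)$. So \eqref{U} requires $\lambda\ge\mu^{-1/2}$, which is unbounded as $\mu\downarrow0$.
\end{example}

\section{Conclusion and final remarks}
Under canonical perturbations and the LICQ, the value function penalty over a fixed compact set is exact for all smooth objectives precisely when the set is sharp. For moving sets, the same criterion holds up to a nowhere dense set of parameters. The operator plays no role in this answer. The necessity results concern all objectives at once, and a particular problem may still be partially calm when its feasible set is not sharp.

For the methods in \cite{DLZZ,DEKL}, Corollary \ref{cor:gen} justifies the partial calmness assumption generically when the constraints are affine. For curved convex constraints, Proposition \ref{prop:robust} shows that a finite penalty parameter cannot be expected. There is a remedy within the QVI format. Under convexity and Slater's condition, one may replace $K(z)$ by its linearization $\{\varsigma\mid g(z)+\nabla_\varsigma g_0(z,y)(\varsigma-y)\le0\}$, as in \cite{TF}, without changing $\Omega$ or $M$. If $g_0$ is $C^3$ and (H3) holds for the linearized problem, Theorem \ref{thm:suff} then gives partial calmness for the new gap, at the cost of one more derivative. We leave open the characterization for nonconvex sets that satisfy only the Mangasarian--Fromovitz constraint qualification.

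\begin{thebibliography}{99}
\bibitem{AS} Allende GB, Still G (2013) Solving bilevel programs with the KKT-approach. Math Program 138:309--332
\bibitem{ATW} Anitescu M, Tseng P, Wright SJ (2007) Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties. Math Program 110:337--371
\bibitem{Bony} Bony JM (1969) Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. Ann Inst Fourier 19:277--304
\bibitem{BF} Burke JV, Ferris MC (1993) Weak sharp minima in mathematical programming. SIAM J Control Optim 31:1340--1359
\bibitem{DEKL} Dardour Z, El Idrissi R, Kalmoun EM, Lafhim L (2026) A trust-region algorithm for bilevel optimization problems constrained by quasi-variational inequalities. arXiv:2612.09266
\bibitem{DLZZ} Dutta J, Lafhim L, Zemkoho A, Zhou S (2022) Nonconvex quasi-variational inequalities: stability analysis and application to numerical optimization. arXiv:2210.02531
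\bibitem{GP} Guillemin V, Pollack A (1974) Differential Topology. Prentice-Hall
\bibitem{HS} Henrion R, Surowiec T (2011) On calmness conditions in convex bilevel programming. Appl Anal 90:951--970
\bibitem{HJ} Hillestad RJ, Jacobsen SE (1980) Reverse convex programming. Appl Math Optim 6:63--78
\bibitem{Hof} Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. J Res Natl Bur Stand 49:263--265
\bibitem{Kal} Kalmoun EM (2026) On local minimizers of the gap penalty for generalized bilevel programs. arXiv:2612.32369
\bibitem{KYYZ} Ke R, Yao W, Ye JJ, Zhang J (2022) Generic property of the partial calmness condition for bilevel programming problems. SIAM J Optim 32:604--634
\bibitem{MZ} Marcotte P, Zhu DL (1996) Exact and inexact penalty methods for the generalized bilevel programming problem. Math Program 74:141--157
\bibitem{MMZ} Mehlitz P, Minchenko LI, Zemkoho AB (2021) A note on partial calmness for bilevel optimization problems with linearly structured lower level. Optim Lett 15:1277--1291. Numbering as in arXiv:2003.06138
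\bibitem{RW} Ralph D, Wright SJ (2004) Some properties of regularization and penalization schemes for MPECs. Optim Methods Softw 19:527--556
\bibitem{Roc} Rockafellar RT (1970) Convex Analysis. Princeton University Press
\bibitem{SS} Scholtes S, St\"ohr M (2001) How stringent is the linear independence assumption for mathematical programs with complementarity constraints? Math Oper Res 26:851--863
\bibitem{TF} Taji K, Fukushima M (1996) A new merit function and a successive quadratic programming algorithm for variational inequality problems. SIAM J Optim 6:704--713
\bibitem{YZ} Ye JJ, Zhu DL (1995) Optimality conditions for bilevel programming problems. Optimization 33:9--27
\bibitem{YZZ} Ye JJ, Zhu DL, Zhu QJ (1997) Exact penalization and necessary optimality conditions for generalized bilevel programming problems. SIAM J Optim 7:481--507
\end{thebibliography}
\end{document}
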